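# Which penalties make regression adjustment harmless in randomized experiments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized regression adjustments are known to be asymptotically no less efficient than the difference in means when their shrinkage vanishes in the limit. We ask which of them keep this guarantee, for all potential outcomes, when the shrinkage does not vanish. We give a necessary and sufficient condition under the Neyman–Rubin model. The penalties of the two arms must be mirror images of each other in a scale fixed by the allocation, and their concavity may cancel at most half of the curvature of the squared loss. Thus Lin's guarantee for least squares extends to every convex penalty, correctly paired, with no calibration step. The Lasso is harmless exactly when its tuning parameters are proportional to the arm sizes. We obtain exact conditions for the Ridge, Elastic Net, SCAD and Adaptive Lasso as well. With three or more arms, the only convex penalties that are harmless for all contrasts are squared seminorms. Asymptotic normality and conservative variance estimation are established without assuming sparsity or a restricted eigenvalue condition.

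**Keywords.** Neyman–Rubin model, regression adjustment, no-harm property, nonexpansive map, Lasso, Elastic Net, Adaptive Lasso

## 1 Introduction

Adjusting for covariates in a randomized experiment can reduce precision [9]. Lin [17] showed that this cannot happen asymptotically if least squares is fitted separately in each arm, whether or not the outcomes are linear in the covariates. Bloniarz et al. [5] extended the guarantee to the Lasso, and Liu and Yang [18] to the Ridge, Elastic Net and Adaptive Lasso. Both extensions use conditions under which the two fits converge to least squares projections on a common subspace. The penalty then drops out of the asymptotic variance.

Penalties are often used because covariates are nearly collinear or have many small effects. In these situations shrinkage can remove a substantial part of the signal, and the residuals are no longer orthogonal to the fitted values. It is natural to ask which pairs of penalties still do no harm.

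Later work has mostly secured the guarantee by changing the estimator. Guo and Basse [12] developed inference for nonlinear adjustments. Cohen and Fogarty [6] showed that these can be harmful, and repaired them by a second regression on the fitted values; see also [2]. Kakehi [13] combines such a regression with a cross-fitted Lasso that requires no sparsity. Abadie et al. [1] allow a ridge penalty in a single regression on a pooled, transformed outcome. For separate, uncalibrated fits, Wager et al. [23] obtain a gain for optimally tuned ridge regression under a random-effects model. Without a model, Su et al. [21, Section 3.3.3] point out that the cross term between the arms obstructs a comparison outside linear function classes. We know of no earlier characterization of the uncalibrated adjustments that do no harm.

**Our contributions** are the following.

1. We characterize the harmless pairs of fitting rules, and the harmless pairs of convex or nonconvex penalties.
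2. We determine exactly when the standard penalized methods are harmless, and give a sharp bound on the loss from mistuning the Lasso.
3. We identify the convex penalties that are harmless for every allocation, number of arms and contrast. The squared $l_1$ norm is one of them.
4. We prove asymptotic normality with nonvanishing shrinkage, in settings that include $p\gg n$.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives an example, Section 5 concludes, and the Appendix contains the proofs.

## 2 Regression adjustment with nonvanishing shrinkage

### 2.1 Framework and notation

Unit $i=1,\dots,n$ has fixed potential outcomes $a_i,b_i$ and covariates $x_i\in\mathbb R^p$. The treatment group $A$ is a uniformly random subset of size $n_A$, and $B$ is its complement. Write $p_A=n_A/n$ and $p_B=n_B/n$, and let a bar with subscript $A$ or $B$ denote a group average. The design matrix $X\ne0$ has centered columns $X_j$, and $\Sigma=X^TX/n$. The target is the average causal effect $\tau=\bar a-\bar b$.

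Given penalties $P_a$ and $P_b$, let

$$
\hat\beta^{(a)}\in\arg\min_\beta\ \frac1{2n_A}\sum_{i\in A}\{a_i-\bar a_A-(x_i-\bar x_A)^T\beta\}^2+P_a(\beta),
$$

and define $\hat\beta^{(b)}$ likewise. The estimator studied in [18] is

$$
\hat\tau_{\rm pen}=(\bar a_A-\bar x_A^T\hat\beta^{(a)})-(\bar b_B-\bar x_B^T\hat\beta^{(b)}).
$$

Its error is unchanged if constants are added to $a$ and $b$. We therefore take both in the space $\mathcal H$ of centered vectors, with inner product $\langle u,v\rangle=u^Tv/n$ and norm $\|\cdot\|$. Subscripted norms are the usual unnormalized ones.

### 2.2 Population fits and the no-harm property

For $z=a,b$ and $y\in\mathcal H$, define

$$
\beta_z(y)\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+P_z(\beta),\qquad F_z(y)=X\beta_z(y). \tag{1}
$$

More generally, a *rule* is any map $F:\mathcal H\to\mathcal H$, and its *residual map* is $R(y)=y-F(y)$. A two-stage method defines a rule by running both stages on the whole population.

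Put $\beta^{(z)}=\beta_z(z)$ and $e^{(z)}=R_z(z)$. Neyman's formula gives $\operatorname{var}(\bar e^{(a)}_A-\bar e^{(b)}_B)=\sigma^2_{\rm pen}/(n-1)$ and $\operatorname{var}(\bar a_A-\bar b_B)=\sigma^2_{\rm unadj}/(n-1)$, where

$$
\sigma^2_{\rm pen}=\frac{\|p_Be^{(a)}+p_Ae^{(b)}\|^2}{p_Ap_B},\qquad
\sigma^2_{\rm unadj}=\frac{\|p_Ba+p_Ab\|^2}{p_Ap_B}. \tag{2}
$$

Section 3.4 gives conditions under which $\sigma^2_{\rm pen}$ is the asymptotic variance of $\sqrt n(\hat\tau_{\rm pen}-\tau)$.

**Definition.** Given $X$ and $p_A$, a pair of rules is *harmless* if $\sigma^2_{\rm pen}\le\sigma^2_{\rm unadj}$ for all $a,b\in\mathcal H$.

## 3 Theoretical results

### 3.1 Characterization of harmless adjustments

A penalty acts on fitted values through the *induced penalty*

$$
g(f)=\inf\{P(\beta):X\beta=f\},\qquad f\in\mathcal H,
$$

with $\inf\emptyset=\infty$. Call $P:\mathbb R^p\to(-\infty,\infty]$ *regular* if $g$ is lower semicontinuous and (1) attains a finite minimum for every $y$. Ties in (1) may be broken arbitrarily. A map is *nonexpansive* if it is 1-Lipschitz.

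**Theorem 1.**

(i) *A pair of rules is harmless if and only if $R_a$ is nonexpansive and*

$$
p_BR_a(y/p_B)=-p_AR_b(-y/p_A)\quad\text{for all }y\in\mathcal H. \tag{3}
$$

(ii) *A pair of regular penalties is harmless if and only if $g_a+\frac14\|\cdot\|^2$ is convex and, for some constant $C$,*

$$
p_B^2\,g_a(f/p_B)=p_A^2\,g_b(-f/p_A)+C\quad\text{for all }f\in\mathcal H. \tag{4}
$$

(iii) *If the penalties are regular and convex and satisfy (4), then*

$$
\sigma^2_{\rm unadj}-\sigma^2_{\rm pen}\ \ge\ \frac{\|X\beta_E\|^2}{p_Ap_B},\qquad \beta_E=p_B\beta^{(a)}+p_A\beta^{(b)}.
$$

**Remark 1.** The bound in (iii) is the expression for the gain in [18, Theorem 1], with penalized coefficients in place of projection coefficients. In a balanced experiment, any regular, even, convex penalty used in both arms is harmless.

**Remark 2.** Take the $g_z$ to be indicator functions. Least squares over nonempty closed sets $\mathcal C_a,\mathcal C_b\subset\mathcal H$ of fitted values is then harmless exactly when the sets are convex and $p_B\mathcal C_a=-p_A\mathcal C_b$. In a balanced experiment, the obstruction noted in [21] therefore disappears for every symmetric convex class. Increasing isotonic regression in both arms is not harmless at any allocation.

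The theorem also rules out a common kind of automatic variable selection.

**Corollary 1.** *Suppose $F_a\not\equiv0$ vanishes on a nonempty open set $U$ with $tU=U$ for all $t\ne0$. Then no choice of $F_b$ makes the pair harmless.*

This covers screening each arm by a threshold on sample correlations. It also covers the square-root Lasso [3] when $\operatorname{rank}X<n-1$, unless its fit is always zero.

### 3.2 The Ridge, Lasso, Elastic Net, SCAD and Adaptive Lasso

The naive Elastic Net uses $P_z(\beta)=\lambda_{z,1}\|\beta\|_1+\frac12\lambda_{z,2}\|\beta\|_2^2$ with nonnegative parameters, and includes the Ridge and Lasso. The Elastic Net multiplies its solution by $1+\lambda_{z,2}$ [25].

The SCAD penalty [8] is $\sum_jq_z(|\beta_j|)$, where $q_z(0)=0$, $c>2$ and

$$
q_z'(t)=\min\{\lambda_z,\ (c\lambda_z-t)_+/(c-1)\}.
$$

The Adaptive Lasso [24] uses $\lambda_z\sum_j|\beta_j|/|\tilde\beta_j|^\gamma$, where $\gamma>0$ and the pilot $\tilde\beta$ is fitted to the same outcome. A zero pilot coefficient excludes its covariate. In these last two methods $\lambda_z>0$.

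**Theorem 2.**

(a) *For every $X$, the naive Elastic Net is harmless if and only if*

$$
\frac{\lambda_{a,1}}{n_A}=\frac{\lambda_{b,1}}{n_B}\qquad\text{and}\qquad\lambda_{a,2}=\lambda_{b,2}. \tag{5}
$$

(b) *Suppose $\Sigma$ has an eigenvalue outside $\{0,1\}$. The Elastic Net is harmless if and only if (5) holds and the common value $\lambda_2$ satisfies $(\lambda_2-1)\lambda_{\max}(\Sigma)\le2\lambda_2$.*

(c) *Suppose $\Sigma$ is nonsingular. SCAD is harmless if and only if $\lambda_a/n_A=\lambda_b/n_B$ and $(c-1)\lambda_{\min}(\Sigma)\ge2$.*

(d) *Suppose $\Sigma$ is nonsingular. The Adaptive Lasso with least squares pilots is harmless if and only if $\Sigma$ is diagonal, $\gamma\le1$ and $\lambda_a/n_A^{1+\gamma}=\lambda_b/n_B^{1+\gamma}$.*

(e) *Suppose no two columns of $X$ agree up to sign. For positive tuning parameters, the Adaptive Lasso with $\gamma=1$ and Lasso pilots is never harmless. Neither is least squares refitted on the Lasso support.*

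**Remark 3.** Condition (5) gives the larger arm the larger $l_1$ penalty. The leading term in the tuning ranges of [5, 18] is inversely proportional to the arm size, so a common multiplier gives the reciprocal ratio. This does not contradict those papers, because under their assumptions the ratio has no first-order effect.

**Remark 4.** Under (5), rescaling the Elastic Net is safe whenever $\lambda_2\le1$. With 50 standardized covariates and common correlation $0.75$, as in Example 3 of [18], the exact limit is $\lambda_2\le151/143$. SCAD with the customary $c=3.7$ fails once two standardized covariates have absolute correlation above $7/27$.

**Remark 5.** The Adaptive Lasso can be repaired by using the same weights in both arms, with $\lambda_a/n_A=\lambda_b/n_B$. Theorem 1(iii) then holds for each weight vector. It therefore also holds when the common population weights depend on $a$ and $b$.

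**Remark 6.** Suppose the treatment effect is constant, so that $a=b$ in $\mathcal H$. Convex penalties minimized at zero then cannot harm, because $\|R_z(a)\|\le\|a\|$. High correlation between $a$ and $b$ is not enough, however. Adding to both a large vector orthogonal to the covariates makes their correlation close to one and leaves $\sigma^2_{\rm pen}-\sigma^2_{\rm unadj}$ unchanged.

For the Lasso, the loss from violating (5) is at most quadratic in the mismatch.

**Theorem 3.** *For the Lasso with parameters $\lambda_a,\lambda_b>0$ and any $X,a,b$,*

$$
\sigma^2_{\rm pen}-\sigma^2_{\rm unadj}\le\frac{(p_B\lambda_a-p_A\lambda_b)^2}{p_Ap_B}\,\min_{z=a,b}\frac{\|e^{(z)}\|^2}{\lambda_z^2}.
$$

*For every $\lambda_a,\lambda_b$ and $p_A$, equality is attained with one covariate.*

If $\lambda_a=\lambda_b$, the loss is thus at most $(p_A-p_B)^2$ times the Neyman bound $\|e^{(a)}\|^2/p_A+\|e^{(b)}\|^2/p_B$. At a 60:40 allocation the factor is 4%.

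### 3.3 Penalties that are harmless in every experiment

Consider $K$ arms with proportions $\pi_k>0$ and outcomes $y_k\in\mathcal H$. For $\omega\in\mathbb R^K$, the corresponding linear combination of arm means has variance $V_\omega/(n-1)$, where [16]

$$
V_\omega(y_1,\dots,y_K)=\sum_k\frac{\omega_k^2\|y_k\|^2}{\pi_k}-\Big\|\sum_k\omega_ky_k\Big\|^2.
$$

Rules are *harmless for $\omega$* if replacing each $y_k$ by $R_k(y_k)$ never increases $V_\omega$. A contrast is an $\omega$ whose entries sum to zero.

**Theorem 4.** *Fix $K\ge3$ and an allocation. The rules are harmless for all contrasts if and only if they have a common nonexpansive residual map $R$ with $R(ty)=tR(y)$ for all real $t$. For regular convex penalties, this holds if and only if each induced penalty equals $\frac12N^2$ up to a constant, for one seminorm $N$ that may take the value $\infty$.*

*Any such common rule is harmless for every $K\ge2$, every allocation and every $\omega\in\mathbb R^K$.*

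No fixed positive Lasso parameters therefore protect all contrasts among three arms. The penalty

$$
\tfrac12\mu\|\beta\|_1^2+\tfrac12\lambda_2\|\beta\|_2^2
$$

does, with the same $\mu$ and $\lambda_2$ in all arms. Its solutions are naive Elastic Net solutions with $\lambda_1=\mu\|\hat\beta\|_1$, so it still selects variables and can be computed from the usual path. Squared $l_1$ penalties have been used for other purposes, for example in [14].

### 3.4 Asymptotic normality

We return to two arms and consider a sequence of populations. The design and the deterministic penalties may change with $n$, while $L$, $\Lambda$ and $\theta$ are fixed constants.

**Condition 1.** $p_A$ converges to a limit in $(0,1)$.

**Condition 2.** $n^{-1}\sum_i(e_i^{(z)})^4\le L$ for $z=a,b$.

Each arm $z$ must also satisfy one of the next two conditions.

**Condition 3.** For some $\theta\in[0,1)$ and $\nu=\nu_n\ge0$, the function $P_z(\beta)+\frac\theta2\beta^T\Sigma\beta-\frac\nu2\|\beta\|_2^2$ is proper, convex and lower semicontinuous. The matrix $M=\Sigma+\nu I$ is nonsingular, and the leverages $H_i=x_i^TM^{-1}x_i/n$ satisfy $\sum_iH_i^2\to0$.

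**Condition 4.** The penalty is $\lambda_{z,1}\|\beta\|_1+\frac12\mu_z\|\beta\|_1^2+\frac12\lambda_{z,2}\|\beta\|_2^2$, with nonnegative parameters. We have $p\ge2$, $\|z\|^2\le L$ and $\max_jn^{-1}\sum_ix_{ij}^4\le L$. Principal submatrices of $\Sigma$ of order at most $\sqrt n$ have largest eigenvalue at most $\Lambda$. With $\lambda_*=\min\{1,\lambda_{z,1}+\mu_z\}$,

$$
(\log p)^5=o(n\lambda_*^8).
$$

Let $\hat\sigma^2=\hat\sigma_a^2/p_A+\hat\sigma_b^2/p_B$, where $\hat\sigma_z^2$ is the mean squared sample residual in arm $z$.

**Theorem 5.** *Assume Conditions 1 and 2, and Condition 3 or 4 in each arm. Then*

$$
\sqrt n(\hat\tau_{\rm pen}-\tau)=\sqrt n(\bar e_A^{(a)}-\bar e_B^{(b)})+o_p(1), \tag{6}
$$

$$
\hat\sigma^2=\sigma^2_{\rm pen}+\|e^{(a)}-e^{(b)}\|^2+o_p(1).
$$

*If $\sigma^2_{\rm pen}\to\sigma^2$, then $\sqrt n(\hat\tau_{\rm pen}-\tau)\overset d\to\mathcal N(0,\sigma^2)$. For harmless pairs, $\sigma^2\le\liminf\sigma^2_{\rm unadj}$.*

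*The same conclusions hold for the Elastic Net if its naive version satisfies these conditions, the $\lambda_{z,2}$ are bounded, and its own residuals satisfy Condition 2.*

**Remark 7.** Under the leverage requirement, Condition 3 covers every harmless regular penalty when $\Sigma$ is nonsingular: take $\theta=1/2$ and $\nu=0$. It covers the Ridge and naive Elastic Net in any dimension with $\nu=\lambda_{z,2}$. If the covariates have bounded fourth moments and $\lambda_{\min}(M)$ is bounded below, then $\sum_iH_i^2=O(p^2/n)$. So $p=o(\sqrt n)$ suffices, as it does for least squares with balanced leverages [15]. Condition 4 allows $p\gg n$ and imposes no lower eigenvalue bound.

**Remark 8.** A violation of harmlessness can be turned into an asymptotic loss by replicating the offending population. Then $p$ and (2) stay fixed, $\bar x_A=O_p(n^{-1/2})$, and the sample covariances converge. Hence (6) holds for any method whose coefficients are continuous in those covariances at their limit.

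## 4 An example

Harm can occur with tuning parameters of the usual order. Let $n$ be a multiple of 4 and $p_A=3/4$. Take centered, mutually orthogonal vectors $w_0,w_1,w_2$ with entries $\pm1$, and let $\epsilon=Cn^{-1/2}<1$ for any constant $C>0$. Define two standardized covariates and the outcomes by

$$
X_{1},X_2=\sqrt{1-\epsilon^2}\,w_0\pm\epsilon w_1,\qquad a=9w_1+w_2,\qquad b=-3w_1+w_2.
$$

The Karush–Kuhn–Tucker (KKT) conditions hold with $\beta_2=-\beta_1$. They show that the population Lasso soft-thresholds the coefficient of $w_1$ at $\lambda_z/\epsilon$. All leverages equal $2/n$, so Theorem 5 applies.

With $(\lambda_a,\lambda_b)=(\epsilon,3\epsilon)$, inversely proportional to the arm sizes, the residuals are $w_1+w_2$ and $-3w_1+w_2$. Then

$$
\sigma^2_{\rm pen}=80/3,\qquad\sigma^2_{\rm unadj}=16/3.
$$

Adjustment multiplies the asymptotic variance by five. Exchanging the two parameters satisfies (5) and gives $\sigma^2_{\rm pen}=16/3$. This example lies outside [5, 18] because their cone invertibility condition fails.

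## 5 Conclusion

The guarantee for least squares adjustment rests on two properties: the residual maps are nonexpansive, and they agree after rescaling by the allocation. Every convex penalty has the first property, and the second can be arranged by tuning. Squared norms have both at every allocation.

The guarantee is a first-order one. It does not control the overfitting that arises when the sample fit stays far from the population fit, and Theorem 5 does not cover cross-validated tuning. Where calibration [6] applies, it is asymptotically at least as efficient as the uncalibrated estimator. Our results determine when it is needed to prevent harm.

## Appendix: Proofs

### A.1 Two lemmas

For $s\ne0$, write $R^{[s]}(y)=sR(y/s)$ and $g^{[s]}(f)=s^2g(f/s)$. If $R$ is a residual map for $g$, then $R^{[s]}$ is one for $g^{[s]}$. These operations preserve nonexpansiveness of $R$ and convexity of $g+\frac14\|\cdot\|^2$, and $(R^{[s]})^{[t]}=R^{[st]}$. Condition (3) reads $R_a^{[p_B]}=R_b^{[-p_A]}$.

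For any rule and $u,v\in\mathcal H$, with $d=F(u)-F(v)$,

$$
\|u-v\|^2-\|R(u)-R(v)\|^2=2\langle u-v,d\rangle-\|d\|^2. \tag{7}
$$

The first lemma is a form of known facts about proximity operators, due to Moreau [19] for convex penalties and to Gribonval and Nikolova [11, Proposition 2] for weakly convex ones. Section A.3 proves the version we need.

**Lemma 1.** *For a regular penalty, $R$ is nonexpansive if and only if $g+\frac14\|\cdot\|^2$ is convex. In that case the fitted value is unique, and $R$ determines $g$ up to a constant. If $g$ is convex, then $\langle u-v,d\rangle\ge\|d\|^2$.*

The second is the concentration inequality of [5], restated as [18, Lemma 1], with a weaker constant.

**Lemma 2.** *If $v\in\mathcal H$ and $\|v\|\le1$, then $\Pr(\sqrt n\,\bar v_A\ge t)\le\exp(-p_A^2t^2/2)$ for all $t>0$.*

We also use the variance formula for simple random sampling. For vectors $v_i$ in a Euclidean space, it implies

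$$
E\|\bar v_A-\bar v\|_2^2\le\frac1{n\,n_A}\sum_i\|v_i\|_2^2. \tag{8}
$$

### A.2 Proofs of the theorems

**Proof of Theorem 1.** Put $u=p_Ba$ and $v=-p_Ab$. By (2), harmlessness means

$$
\|R_a^{[p_B]}(u)-R_b^{[-p_A]}(v)\|\le\|u-v\|\quad\text{for all }u,v\in\mathcal H.
$$

Taking $u=v$ forces the two maps to agree, and the inequality then says that the common map is nonexpansive. The converse is immediate, which proves (i).

Part (ii) follows from (i) and Lemma 1, applied to $g_a^{[p_B]}$ and $g_b^{[-p_A]}$. For (iii), the common map has $d=X\beta_E$, and Lemma 1 bounds (7) below by $\|d\|^2$. ∎

**Proof of Corollary 1.** Suppose the pair is harmless, so that $R_a$ is nonexpansive. If $R_a$ fixes $u$ and $v$, and $w$ lies between them, then

$$
\|R_a(w)-u\|\le\|w-u\|,\qquad\|R_a(w)-v\|\le\|w-v\|.
$$

These two balls meet only at $w$, so $R_a(w)=w$. Thus $F_a$ vanishes on the convex hull of $U$. This hull is a linear subspace with nonempty interior, so it is $\mathcal H$, a contradiction. ∎

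**Proof of Theorem 2.**

*(a)* The induced penalty is finite and convex on the column space of $X$, and (1) has a solution, so the penalty is regular. The operation $g\mapsto g^{[s]}$ replaces $(\lambda_1,\lambda_2)$ by $(|s|\lambda_1,\lambda_2)$. For nonzero $f$ in the column space,

$$
\lim_{t\downarrow0}\frac{g(tf)}t=\lambda_1\min_{X\beta=f}\|\beta\|_1,\qquad
\lim_{t\to\infty}\frac{g(tf)}{t^2}=\frac{\lambda_2}2\min_{X\beta=f}\|\beta\|_2^2.
$$

Hence $g$ determines both parameters. Since $g(0)=0$, (4) is equivalent to (5).

*(b)* Rescaling again changes the parameters to $(|s|\lambda_1,\lambda_2)$. The zero set of $F$ is $\{y:\|X^Ty/n\|_\infty\le\lambda_1\}$, which determines $\lambda_1$.

Let $\beta_0$ be a naive solution at $y$ with parameters $(0,\lambda_2)$, and $\beta_t$ one with parameters $(\lambda_1/t,\lambda_2)$. Comparing objectives gives $\frac12\|X(\beta_t-\beta_0)\|^2\le\lambda_1\|\beta_0\|_1/t$. Therefore $F(ty)/t\to(1+\lambda_2)X\beta_0$ as $t\to\infty$. If $y=X\xi$ and $\Sigma\xi=\rho\xi$ with $\rho>0$, this limit is

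$$
\frac{(1+\lambda_2)\rho}{\rho+\lambda_2}\,y. \tag{9}
$$

For $\rho\ne1$ it determines $\lambda_2$. So (3) is equivalent to (5).

If $R$ is nonexpansive, then $R(0)=0$ forces the factor in (9) to be at most 2. At $\rho=\lambda_{\max}(\Sigma)$ this is the stated inequality.

Conversely, let $h$ be the difference of naive solutions at $u$ and $v$. The KKT conditions and monotonicity of $\partial\|\cdot\|_1$ give

$$
\langle u-v,Xh\rangle\ge\|Xh\|^2+\lambda_2\|h\|_2^2\ge\{1+\lambda_2/\lambda_{\max}(\Sigma)\}\|Xh\|^2.
$$

Here $d=(1+\lambda_2)Xh$. So (7) is nonnegative when $2\{1+\lambda_2/\lambda_{\max}(\Sigma)\}\ge1+\lambda_2$, which is the same inequality.

*(c)* The penalty is regular and $g(X\beta)=P(\beta)$. Rescaling replaces $\lambda$ by $|s|\lambda$, so (4) is the stated tuning relation. The function $P(\beta)+\|\beta\|_2^2/\{2(c-1)\}$ is convex. Hence $P(\beta)+\frac14\beta^T\Sigma\beta$ is convex if $\Sigma/2-I/(c-1)$ is positive semidefinite. That matrix is its Hessian on the box $(\lambda,c\lambda)^p$, so the condition is also necessary.

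*(d)* Suppose $\Sigma_{jk}\ne0$ for some $j\ne k$. Put $\rho=\Sigma_{jk}/\Sigma_{jj}$ and $w=X_k-\rho X_j$, so that $w\perp X_j$. At $y_\delta=tX_j+\delta w$, the pilot has entry $t-\delta\rho$ in position $j$, entry $\delta$ in position $k$, and zeros elsewhere. For fixed large $t$ and small $|\delta|$,

$$
F(y_\delta)=\Big\{t-\frac{\lambda}{\Sigma_{jj}(t-\delta\rho)^\gamma}\Big\}X_j.
$$

Indeed, the KKT equation for $j$ holds, and the inequality for $k$ holds because its weight $|\delta|^{-\gamma}$ diverges. For small $\delta\ne0$, the vector $d=F(y_\delta)-F(y_0)$ is nonzero and orthogonal to $y_\delta-y_0$. By (7), $R$ is not nonexpansive.

Now let $\Sigma$ be diagonal. Then $R$ is the identity on the orthogonal complement of the covariates and acts separately on each $X_j$. It sends the coefficient $t$ to

$$
\operatorname{sign}(t)\min\{|t|,\ t_j^{1+\gamma}/|t|^\gamma\},\qquad t_j^{1+\gamma}=\lambda/\Sigma_{jj}.
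$$

This function has Lipschitz constant $\max\{1,\gamma\}$ and determines $\lambda$. Rescaling replaces $\lambda$ by $|s|^{1+\gamma}\lambda$, so Theorem 1(i) gives the claim.

*(e)* Choose $j$ with $\Sigma_{jj}$ maximal. By Cauchy–Schwarz and the hypothesis, $|\Sigma_{jk}|<\Sigma_{jj}$ for $k\ne j$. Consider the Lasso with parameter $\lambda_0$ at $y=tX_j$, $t>0$, and put $t_0=\lambda_0/\Sigma_{jj}$. Its solution has $j$th entry $(t-t_0)_+$ and zeros elsewhere. It is unique because the other KKT inequalities are strict. The refitted rule therefore jumps at $t_0$.

For the Adaptive Lasso and $t>t_0$, the residual coefficient is $\min\{t,\kappa/(t-t_0)\}$, with $\kappa=\lambda/\Sigma_{jj}$. At the point $t_1$ where the branches meet, its right derivative is $-t_1/(t_1-t_0)<-1$. Neither residual map is nonexpansive. ∎

**Proof of Theorem 3.** Put $s=p_B\lambda_a$, $t=p_A\lambda_b$, $k=e^{(a)}/\lambda_a$, $k'=-e^{(b)}/\lambda_b$ and $d=X\beta_E$. By the KKT conditions, $X^Tk/n$ and $X^Tk'/n$ are subgradients of $\|\cdot\|_1$ at $p_B\beta^{(a)}$ and $-p_A\beta^{(b)}$. Hence $\langle k-k',d\rangle\ge0$. Since $sk-tk'=t(k-k')+(s-t)k$,

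$$
\begin{aligned}
p_Ap_B(\sigma^2_{\rm pen}-\sigma^2_{\rm unadj})&=-2\langle sk-tk',d\rangle-\|d\|^2\\
&\le-2(s-t)\langle k,d\rangle-\|d\|^2\le(s-t)^2\|k\|^2.
\end{aligned}
$$

The decomposition $sk-tk'=s(k-k')+(s-t)k'$ gives the bound with $k'$. For equality, take $p=1$, $\|X_1\|=1$ and $p_Ba=-p_Ab=(s+t)X_1$. Then $k=k'=X_1$ and $\sigma^2_{\rm unadj}=0$. ∎

**Proof of Theorem 4.** With $w_k=\omega_ky_k/\pi_k$,

$$
V_\omega=\sum_{k<l}\pi_k\pi_l\|w_k-w_l\|^2. \tag{10}
$$

A common homogeneous $R$ replaces each $w_k$ by $R(w_k)$. If it is nonexpansive, no term of (10) increases. This proves sufficiency and the final assertion.

For necessity, take a contrast with no zero entry. Adjustment replaces $w_k$ by $R_k^{[\omega_k/\pi_k]}(w_k)$. Choosing all $w_k$ equal shows that these $K$ maps coincide. Choosing $w_1=u$ and all other $w_k=v$ shows that they are nonexpansive. Thus, for $k\ne l$,

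$$
R_k=R_l^{[s]},\qquad s=\frac{\omega_l\pi_k}{\omega_k\pi_l}.
$$

Because $K\ge3$, the ratio $\omega_l/\omega_k$ can be any real number other than $0$ and $-1$. By continuity of $R_l$, the identity holds for all $s\ne0$. Taking $s=1$ gives a common map $R$. Then $R=R^{[s]}$ for all $s\ne0$, which gives homogeneity and $R(0)=0$.

For convex penalties, Lemma 1 now shows that the induced penalties agree up to constants. Since $F(0)=0$, we may normalize $g(0)=0$, and Lemma 1 gives $g=g^{[s]}$ for all $s\ne0$. So $g$ is convex, even and homogeneous of degree two, and hence nonnegative. Then $\sqrt{2g}$ is the gauge of the symmetric convex set $\{g\le1/2\}$, which is a seminorm. Conversely, $g=\frac12N^2$ is convex and equals every $g^{[s]}$, so its unique residual map is nonexpansive and homogeneous. ∎

**Proof of Theorem 5.** Consider arm $A$ and omit the arm labels. Put $h=\hat\beta-\beta$. We first show

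$$
\|Xh\|=o_p(1),\qquad\sqrt n\,\bar x_A^Th=o_p(1). \tag{11}
$$

Let $Q$ be the population objective, let $\hat\Sigma$ be the covariance matrix of the $x_i$ in $A$ with divisor $n_A$, and let

$$
Z=\frac1{n_A}\sum_{i\in A}(x_i-\bar x_A)(e_i-\bar e_A)-\frac1nX^Te.
$$

The sample objective is no larger at $\hat\beta$ than at $\beta$. Expanding both objectives gives

$$
Q(\hat\beta)-Q(\beta)\le h^TZ-\tfrac12h^T(\hat\Sigma-\Sigma)h. \tag{12}
$$

*Step 1: proof of (11) under Condition 3.* Put $\ell^2=\sum_iH_i^2$ and $\tilde x_i=M^{-1/2}x_i$, so that $\|\tilde x_i\|_2^2=nH_i$. Cauchy–Schwarz gives $\sum_iH_i\le\ell\sqrt n$ and $\sum_iH_ie_i^2\le\ell\sqrt{nL}$. Apply (8) to $e_i$, $\tilde x_i$, $\tilde x_ie_i$ and, with the Frobenius norm, to $\tilde x_i\tilde x_i^T$. This yields

$$
\|M^{-1/2}\bar x_A\|_2^2+\|M^{-1/2}Z\|_2^2=O_p(\ell/\sqrt n),\qquad
\|M^{-1/2}(\hat\Sigma-\Sigma)M^{-1/2}\|_F=O_p(\ell).
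$$

The function $\xi\mapsto Q(\xi)-\frac{1-\theta}2\xi^TM\xi$ is convex. Since $\ell\to0$, the sample objective is therefore strongly convex, and has a minimizer, with probability tending to one.

The left side of (12) is at least $\frac{1-\theta}2h^TMh$. The right side is at most $\|M^{-1/2}Z\|_2(h^TMh)^{1/2}+o_p(1)h^TMh$. Hence $\|Xh\|^2\le h^TMh=O_p(\ell/\sqrt n)$. By Cauchy–Schwarz, $\sqrt n\,\bar x_A^Th=O_p(\ell)$, which proves (11).

*Step 2: proof of (11) under Condition 4.* We compare with the population fit, as in [13, 22]. The argument combines a slow-rate bound [10] with a bound on the support size [4]. Put

$$
\eta=\sqrt{(\log p)/n},\qquad\varepsilon=\eta^{1/4}/\lambda_*.
$$

Condition 4 gives $\varepsilon\sqrt{\log p}\to0$, so we may assume $\varepsilon\le1$. By Lemma 2, the fourth moment bounds and a union bound, the largest absolute entries of $\bar x_A$, $Z$ and $\hat\Sigma-\Sigma$ are $O_p(\eta)$.

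Comparison with the zero vector bounds $P(\beta)$ and $P(\hat\beta)$ by $L/(2p_A)$. It also bounds the population and sample mean squared residuals by $L/p_A$. Since $P(\xi)\ge\lambda_*\|\xi\|_1/2$ when $\|\xi\|_1\ge1$, we get $\|h\|_1=O(1/\lambda_*)$.

The population KKT condition is $X^Te/n=(\lambda_1+\mu\|\beta\|_1)\kappa+\lambda_2\beta$, with $\kappa\in\partial\|\beta\|_1$. Using $\kappa^Th\le\|\hat\beta\|_1-\|\beta\|_1$ and then (12), we obtain

$$
\tfrac12\|Xh\|^2+\tfrac\mu2(\|\hat\beta\|_1-\|\beta\|_1)^2\le Q(\hat\beta)-Q(\beta)=O_p(\eta/\lambda_*^2)=O_p(\lambda_*^2\varepsilon^4). \tag{13}
$$

This proves the first half of (11). For the second half, let $t=\lambda_1+\mu\min\{\|\beta\|_1,\|\hat\beta\|_1\}$ and split into two events.

(I) Suppose $t<\lambda_*\varepsilon/2$. Then $\lambda_1<\lambda_*/2$, so $\mu\ge\lambda_*/2$ and the smaller $l_1$ norm is below $\varepsilon$. By (13), the two norms differ by $O_p(\varepsilon^2)$. On this event $\|h\|_1=O_p(\varepsilon)$, and so $\sqrt n\,|\bar x_A^Th|=O_p(\varepsilon\sqrt{\log p})$.

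(II) Suppose $t\ge\lambda_*\varepsilon/2$. Let $m=\lfloor4\Lambda L/(p_A\lambda_*\varepsilon)^2\rfloor+1$, which is of order $\eta^{-1/2}=O(n^{1/4})$. By the KKT conditions, each covariate in the support of $\hat\beta$ has sample covariance at least $t$ in absolute value with the sample residual. If a set $S$ contained $m$ such covariates, then

$$
mt^2\le\lambda_{\max}(\hat\Sigma_{SS})\,L/p_A\le\Lambda L/p_A^2,
$$

because $\hat\Sigma\preceq\Sigma/p_A$. This contradicts the choice of $m$. The same argument applies to $\beta$, so $h$ has at most $2m$ nonzero entries.

Thus $Xh$ lies in one of at most $p^{2m}$ fixed subspaces of $\mathcal H$, each of dimension at most $2m$. The unit sphere of each has a $\frac12$-net with at most $5^{2m}$ points. By Lemma 2 and a union bound, $\sqrt n\,|\bar v_A|=O_p(\sqrt{m\log p})$ uniformly over unit vectors $v$ in these subspaces. On this event, (13) gives

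$$
\sqrt n\,|\bar x_A^Th|=O_p\big(\lambda_*\varepsilon^2\sqrt{m\log p}\big)=O_p(\varepsilon\sqrt{\log p}).
$$

This completes the proof of (11).

*Step 3: conclusion.* We have $\bar a_A-\bar x_A^T\hat\beta=\bar a+\bar e_A-\bar x_A^Th$, and likewise in arm $B$. So (11) gives (6).

The leading term of (6) is $\sqrt n\,\bar w_A/p_B$, where $w=p_Be^{(a)}+p_Ae^{(b)}$ satisfies $\max_iw_i^2\le\sqrt{nL}$. Hájek's theorem [16, Theorem 1] states that the standardized $\bar w_A$ is asymptotically normal if $\max_iw_i^2/\{\min(n_A,n_B)\|w\|^2\}\to0$. This holds when $\sigma^2>0$. When $\sigma^2=0$, Chebyshev's inequality gives the limit.

By (8) and Condition 2, the sample variance of $e$ in $A$ is $\|e\|^2+o_p(1)$. Also $h^T\hat\Sigma h\le\|Xh\|^2/p_A=o_p(1)$. Hence $\hat\sigma_z^2=\|e^{(z)}\|^2+o_p(1)$, and the formula for $\hat\sigma^2$ follows from

$$
\|e^{(a)}\|^2/p_A+\|e^{(b)}\|^2/p_B=\sigma^2_{\rm pen}+\|e^{(a)}-e^{(b)}\|^2.
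$$

For the Elastic Net, $h$ is multiplied by the bounded factor $1+\lambda_{z,2}$. So (11) still holds and this step applies unchanged. ∎

### A.3 Proof of Lemma 1

Put $\psi=g+\frac12\|\cdot\|^2$, so that $F(y)$ minimizes $\psi(f)-\langle y,f\rangle$. Suppose $\psi-\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Then the minimizer is unique, and

$$
\psi(F(v))-\langle u,F(v)\rangle\ge\psi(F(u))-\langle u,F(u)\rangle+\tfrac\rho2\|d\|^2.
$$

Adding the same inequality with $u$ and $v$ exchanged gives $\langle u-v,d\rangle\ge\rho\|d\|^2$. The case $\rho=1$ is the last assertion. The case $\rho=1/2$ gives nonexpansiveness by (7).

Conversely, suppose $R$ is nonexpansive, so that $F$ is 2-Lipschitz. The conjugate $\phi=\psi^*$ is finite and convex, with $F(y)\in\partial\phi(y)$. Therefore

$$
0\le\phi(u)-\phi(v)-\langle F(v),u-v\rangle\le\langle d,u-v\rangle\le2\|u-v\|^2,
$$

and $\nabla\phi=F$. A convex function with a 2-Lipschitz gradient has a $\frac12$-strongly convex conjugate [20, Proposition 12.60]. So $\phi^*-\frac14\|\cdot\|^2$ is convex.

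It remains to show that $\psi=\phi^*$. We always have $\phi^*\le\psi$. Equality holds at each $F(y)$, since $\phi^*(F(y))\ge\langle y,F(y)\rangle-\phi(y)=\psi(F(y))$. At each point of the relative interior of $\operatorname{dom}\phi^*$, the function $\phi^*$ has a subgradient $y$, so that point equals $F(y)$. Any other $f\in\operatorname{dom}\phi^*$ is a limit of such points $f_t$ along a segment, on which $\phi^*$ is continuous [7]. Lower semicontinuity of $\psi$ gives

$$
\psi(f)\le\liminf\psi(f_t)=\lim\phi^*(f_t)=\phi^*(f).
$$

Outside $\operatorname{dom}\phi^*$ both functions are infinite. Hence $\psi=\phi^*$, and $g+\frac14\|\cdot\|^2$ is convex. Finally, $F=\nabla\phi$ determines $\phi$, and so $g$, up to a constant. ∎
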